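# The Price of Incentive Compatible Data Analysis: Smooth Statistics of Many Independent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Competitors who analyze their data jointly may falsify their inputs to mislead one another. We ask how accurately a statistic can then be learned, by any protocol, without payments or audits. The $n$ inputs are drawn independently from one known distribution on a finite set, a trusted party is available, and each party minimizes its own squared error minus $\lambda$ times the average squared error of its rivals. For every smooth statistic of the pooled data with nonzero derivative, we determine the least relative error, as $n\to\infty$, of protocols in which the gain from lying is asymptotically negligible. It is the value of an explicit semidefinite program in the first two derivatives of the statistic. Jointly differentially private Gaussian mechanisms attain it, with exact incentive compatibility when the program is strictly feasible. As $\lambda\to0$, this price has order $\lambda^2$, $\lambda$ or $1$, according to the curvature of the statistic. Publishing one common function of the pooled data conveys asymptotically nothing. For a class of curved statistics, the price of resisting coalitions of size $t$ has order $\min\{1,(t\lambda)^2\}$.

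**Index Terms**—Privacy, noncooperative computation, mechanism design without payments, statistical curvature

## 1 Introduction

Firms in one industry often need statistics of data that none of them holds in full. Secure multiparty computation keeps their inputs confidential, but it cannot make those inputs true. Kantarcioglu and Jiang [13] therefore asked which data analysis tasks give competitors a reason to be truthful. They worked in the noncooperative computation (NCC) model [20], where a party lies only if it can still recover the exact result. In that model, a mean over a public number of records can be manipulated, whereas a mean over a private number of records cannot.

Such a classification leaves the design question open. A positive verdict says that a lie causes the liar some error, which may be tiny compared with the harm to its rivals. A negative verdict concerns only the protocol that announces the exact result. A consortium needs to know how accurate the *best* protocol can be, given how strongly its members compete.

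**Example 1.1.** Consider the motivating example of [13], in which $n$ companies want the mean and variance of their sales. Suppose the sales figures are independent draws from a known distribution on finitely many values, at least three. Each company minimizes its own mean squared error minus $\lambda$ times the average mean squared error of the others. Measure error relative to that of a company working alone. We show that, as $n\to\infty$, the least relative error of a truthful protocol is

- $1$ for the mean, for every $\lambda>0$;
- $\Theta(\lambda^2)$ for the variance, as $\lambda\to0$;
- $\Theta(\lambda)$ for the mean and variance together, as $\lambda\to0$.

If the consortium publishes a single report computed from the pooled figures, the answer is $1$ in all three cases.

The positive results have a simple source. For a nonlinear statistic, a company's own data slightly change which combination of the others' data it needs. The protocol sends it noisy totals whose errors are correlated to suit the input it reported. A liar receives errors with the wrong correlation.

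### 1.1 Our Contributions

We study smooth statistics of independent, identically distributed inputs from a known finite distribution, under squared error. The *price* $\rho_t(\lambda)$ is the least limiting relative error of protocols in which no coalition of at most $t$ parties gains more than $o(n^{-2})$ by lying. For comparison, one lie against the exact protocol for the mean gains order $n^{-2}$.

1. **The exact price.** For every smooth task, $\rho_1(\lambda)$ is the value of an explicit semidefinite program (Theorem 3.1). The lower bound covers all protocols. The matching mechanisms are jointly differentially private, and they allow no gain at all from a unilateral lie when the program is strictly feasible.
2. **A trichotomy.** As $\lambda\to0$, the price has order $\lambda^2$, $\lambda$ or $1$. A test on the Hessian decides which (Theorem 3.6).
3. **Public outputs.** Incentive compatible protocols that announce one function of the pooled data, even a randomized one, have relative error tending to $1$ (Theorem 3.7).
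4. **Collusion.** For every smooth task, $\rho_t(\lambda)\to1$ as $t\to\infty$. For the curved tasks of Definition 2.3, $\rho_t(\lambda)=\Theta(\min\{1,(t\lambda)^2\})$ (Theorem 3.8).

Section 2 reviews earlier work and defines the model. Section 3 proves the general theorems. Section 4 applies them to sums, to databases of private size and to estimating equations, where Efron's statistical curvature governs the price. Section 5 returns to Example 1.1, and Section 6 concludes.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| DNCC, TTP | Deterministic NCC, trusted third party |
| $\lambda,\ t$ | Weight on rivals' errors, largest coalition |
| $G$ | Normalized histogram of the inputs |
| $\Psi,\ H$ | First and second derivatives of the task |
| $S_y$ | Error covariance of a party reporting $y$ |
| $\rho_t(\lambda)$ | Price of incentive compatibility |

## 2 Related Work and Background

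### 2.1 Incentives in Distributed Data Analysis

Shoham and Tennenholtz [20] introduced NCC and characterized its Boolean functions. Coalitions were treated in [1], data analysis tasks in [13], and repeated updates in [12]. These works give correctness absolute priority over exclusivity. Brânzei, Orlandi and Yang [5] trade the two off. Their mechanism for averages assumes that a party either submits its true input or abstains.

Our objective is that of Dorner et al. [8], who also use noise in place of a fine. They estimate the mean of an unknown common population, for a class of attacks and defenses, by comparing each report with the others. Such comparisons exploit correlation, as in [6]. They are unavailable for independent inputs.

Two papers on independent inputs are especially close. Dai and Merotto [7] characterize when any mediated communication is possible in symmetric linear-quadratic games with strategic complements. There, information acts as a transfer whose value does not depend on the recipient's type. Our impossibility result for sums rests on the same conflict as their impossibility theorem. Our positive results come from the type dependence that nonlinearity creates. Best et al. [4] solve a binary decision problem with many biased senders by passing to the Gaussian limit of the normalized histogram. We use the same limit, but every sender is also a receiver who can correct for its own lie.

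Several other ingredients are known. Menus of signals have been used to screen buyers of information [3], including buyers with quadratic loss [18]. Gaussian information design with an informed designer reduces to a semidefinite program [15]. Our incentive constraint has the form of Rochet's cyclic monotonicity [17]. We know of no earlier result that determines the optimal error among competitors for a general class of statistics.

### 2.2 Noncooperative Computation with Squared Error

The inputs $v_1,\dots,v_n$ are drawn independently from a known distribution $\mu$ with full support on a finite set $D$. An input may be an entire database. The parties want $f(v)\in\mathbb R^d$.

In a *mechanism*, each party sends a report in $D$ to a TTP, which returns a private, possibly randomized message $M_i$. An honest party reports $v_i$ and adopts the estimate $a_i=E[f\mid v_i,M_i]$. The error under honest play is
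$$\mathrm{Err}=\frac1n\sum_i E|a_i-f|^2 .$$
The *relative error* is $\mathrm{Err}$ divided by the error of the empty mechanism, which sends nothing.

Fix $\lambda>0$. A coalition $T$ of $s$ parties with true inputs $X\in D^s$ may report any $Y\in D^s$, pool its messages and form any estimate $a$. When the others are honest, its cost is
$$E|a-f(v)|^2-\frac{\lambda}{n-s}\sum_{j\notin T}E|a_j-f(v)|^2 .$$
Let $C_T(X,Y)$ be the minimum of this cost over all rules for forming $a$.

**Definition 2.1.** *A mechanism is $(t,\lambda)$-compatible with slack $\varepsilon$ if $C_T(X,X)\le C_T(X,Y)+\varepsilon$ for all $|T|\le t$ and all $X,Y$. It is exactly compatible if $\varepsilon=0$. A sequence of mechanisms, one for each $n$, is asymptotically compatible if its slack is $o(n^{-2})$. The price $\rho_t(\lambda)$ is the infimum, over asymptotically $(t,\lambda)$-compatible sequences, of the lower limit of the relative error.*

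The empty mechanism shows that $\rho_t(\lambda)\le1$. By the revelation principle [16], our lower bounds also apply to equilibria of interactive protocols, since the TTP can run the equilibrium strategies and return each party's view.

### 2.3 Smooth Tasks

Let $m=|D|-1$. Choose an orthonormal basis of the mean-zero functions in $L^2(\mu)$, and let $e_x\in\mathbb R^m$ list their values at $x$. Then
$$\sum_x\mu(x)e_x=0,\qquad \sum_x\mu(x)e_xe_x^\top=I,\qquad 1+e_x^\top e_y=\frac{\mathbf 1\{x=y\}}{\mu(y)}. \tag{1}$$
Put $G=n^{-1/2}\sum_i e_{v_i}$. The fraction of inputs equal to $x$ is $p_z(x)=\mu(x)(1+e_x^\top z)$ with $z=G/\sqrt n$. Thus $G$ encodes the histogram of the inputs.

**Definition 2.2.** *A task is smooth if $f=F(G/\sqrt n)$, where $F$ does not depend on $n$, is bounded on the convex hull of the $e_x$, is twice continuously differentiable near $0$, and has derivative $\Psi=DF(0)\ne0$.*

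Means, covariances, correlations and regression coefficients are smooth at nondegenerate distributions, after clipping extreme values if necessary.

Matrices carry the inner product $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$ and its norm $\|\cdot\|$. Let $H(z)$ be the derivative of $DF$ at $0$ in direction $z$. Let $P^\perp$ be the orthogonal projection onto $\ker\Psi$, and let $P=I-P^\perp$. Define
$$W=\Psi^\top\Psi,\qquad B(z)=\tfrac12\big(\Psi^\top H(z)+H(z)^\top\Psi\big),$$
$$\tilde B(z)=B(z)-\frac{\langle B(z),W\rangle}{\|W\|^2}W,\qquad N(z)=PB(z)P^\perp=\tfrac12\Psi^\top H(z)P^\perp .$$
These maps are linear in $z$, and
$$\tilde B(z)=P\tilde B(z)P+N(z)+N(z)^\top. \tag{2}$$
The block $N$ measures how the span of the gradients turns, and $P\tilde BP$ measures how their relative weights change. The distinction resembles that between intrinsic and parameter-effects curvature [2].

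For a tuple $X$, write $e_X=\sum_l e_{x_l}$ and $B_X=B(e_X)$. The symbols $H_X$, $\tilde B_X$ and $N_X$ are defined likewise.

**Definition 2.3.** *A smooth task is curved if $N(z)=0$ implies $\Psi z=0$ for every $z\in\mathbb R^m$.*

## 3 Characteristics of Incentive Compatible Mechanisms

Given symmetric matrices $S_Y$ indexed by tuples, put $\bar S=\sum_{y\in D}\mu(y)S_y$. For tuples $X,Y$ of equal length, define
$$\Gamma(X,Y)=\langle B_X-B_Y,S_Y\rangle+\lambda\,(e_X-e_Y)^\top W(I-\bar S)e_Y .$$
Consider the following semidefinite program in a number $r$, matrices $S_x$ and numbers $u_x$:
$$\begin{aligned}\text{minimize } r\text{ subject to}\quad&0\preceq S_x\preceq I,\quad \langle W,S_x\rangle=r\operatorname{tr}W&&(x\in D),\\ &\Gamma(x,y)\ge u_x-u_y&&(x,y\in D).\end{aligned}\tag{3}$$
It is feasible with $S_x=I$. Its minimum is attained, because the $S_x$ and the differences $u_x-u_y$ are bounded. We call it *strictly feasible* if some feasible point has $\Gamma(x,y)>u_x-u_y$ for all $x\neq y$.

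**Theorem 3.1.** *For every smooth task and every $\lambda>0$, the price $\rho_1(\lambda)$ equals the value of (3). It is attained by an asymptotically compatible sequence in which each party receives $G$ plus Gaussian noise whose covariance depends on its report. This sequence can be chosen with the following properties.*

- *For every $i$, the messages to all other parties, taken together, are $(o(1),n^{-2})$-differentially private in the report of party $i$.*
- *If (3) is strictly feasible, the mechanisms are exactly $(1,\lambda)$-compatible for all large $n$.*

The first property is joint differential privacy [14]. In (3), $S_x$ is the uncertainty about $G$ left to a party that reports $x$. The equalities say that all reports receive the same accuracy to leading order. The $u_x$ are much smaller differences in accuracy, which take the place of payments.

### 3.1 The Effect of a Lie

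Fix $t$ and an arbitrary mechanism. For an ordered tuple $T$ of $s\le t$ distinct parties, let $\mathcal F_T$ be generated by their inputs and messages under honest play. Set
$$R_T=f-E[f\mid\mathcal F_T],\qquad U_T=G-E[G\mid\mathcal F_T].$$
Write $E_{T,Y}$ for expectation given $v_T=Y$. The *error covariance* $S^{(n)}_Y$ is the average over $T$ of $E_{T,Y}[U_TU_T^\top]$. Given $v_T$, the covariance of $G$ is $(1-s/n)I$, so $0\preceq S_Y^{(n)}\preceq I$.

Let $C(X,Y)=L(X,Y)-\lambda Q(X,Y)$ be the average of $C_T(X,Y)$ over $T$. Here $L$ is the coalition's error and $Q$ is the outsiders' average error. The next lemma shows that incentives depend on a mechanism only through its error covariances and its honest costs.

**Lemma 3.2.** *Form $\bar S$ and $\Gamma$ from the $S^{(n)}_Y$, and put $b_X=-\lambda(2\langle B_X,\bar S\rangle+|\Psi e_X|^2)$. Uniformly over all mechanisms,*
$$nL(Y,Y)=\langle W,S_Y^{(n)}\rangle+o(1),\qquad n\,\mathrm{Err}=\langle W,\bar S\rangle+o(1),\qquad nQ(Y,Y)=n\,\mathrm{Err}+o(1), \tag{4}$$
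$$n^2\,[C(X,Y)-C(Y,Y)]=2\Gamma(X,Y)+b_X-b_Y+o(1). \tag{5}$$

**Proof.** Suppose $T$ holds $X$ and reports $Y$. By independence, the outsiders' inputs, the messages and the outsiders' estimates have their honest joint distribution given $v_T=Y$. Only the target changes, by
$$\Delta_T=f(X,v_{-T})-f(Y,v_{-T}).$$

Let $\delta=e_X-e_Y$. Each moment of $G$ is bounded in $n$, and $\Pr(|G|>n^{1/4})$ decays faster than any power of $n$. Taylor's theorem and the boundedness of $F$ therefore give, with errors in $L^4$,
$$\sqrt n\,(f-F(0))=\Psi G+o(1),\qquad \Delta_T=n^{-1}\Psi\delta+n^{-3/2}\big(H(\delta)G+o(1)\big).$$
Conditional expectation is a contraction. Hence $\sqrt nR_T=\Psi U_T+o(1)$ in $L^4$, uniformly over mechanisms. These estimates survive conditioning on $v_T=Y$, an event of fixed positive probability. The first two claims of (4) follow.

*The coalition's error.* Its best estimate leaves the residual $R_T+\Delta_T-E[\Delta_T\mid\mathcal F_T]$. The variance of $\Delta_T$ is $O(n^{-3})$. Also, $R_T$ is orthogonal to every $\mathcal F_T$-measurable vector, and $E_{T,Y}[GU_T^\top]=E_{T,Y}[U_TU_T^\top]$. Thus
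$$L(X,Y)-L(Y,Y)=2\operatorname{avg}_T E_{T,Y}[R_T^\top\Delta_T]+O(n^{-3})=\frac{2\langle B(\delta),S_Y^{(n)}\rangle+o(1)}{n^2}. \tag{6}$$

*The outsiders' error.* Outsider $j$ has residual $R_j+\Delta_T$. Averaging over $j$ and over tuples $T$ avoiding $j$,
$$n^2[Q(X,Y)-Q(Y,Y)]=2\operatorname{avg}E_{T,Y}\big[nR_j^\top\Psi\delta+\sqrt nR_j^\top H(\delta)G\big]+|\Psi\delta|^2+o(1).$$
Fix $j$ and a random variable $\xi$ that does not depend on $T$. By (1), $\operatorname{avg}_TE_{T,Y}[\xi]=E[\xi\omega_j]$, where $\omega_j$ is the average of $\prod_l(1+e_{v_{i_l}}^\top e_{y_l})$ over the tuples $T=(i_1,\dots,i_s)$ avoiding $j$. These products are bounded. Averaging over all $n^s$ index tuples instead changes the result by $O(1/n)$, so
$$\omega_j=\prod_l\big(1+n^{-1/2}G^\top e_{y_l}\big)+O(1/n)=1+n^{-1/2}G^\top e_Y+O(1/n)\quad\text{in }L^2 .$$
Take $\xi=R_j$, which has mean zero and $L^2$ norm $O(n^{-1/2})$. Averaging over $j$ gives
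$$\operatorname{avg}E_{T,Y}[nR_j]=\Psi\bar Se_Y+o(1).$$
Taking $\xi=\sqrt nR_j^\top H(\delta)G$ gives the average $\langle B(\delta),\bar S\rangle+o(1)$. Taking $\xi=n|R_j|^2$ gives the last claim of (4). Consequently,
$$n^2[Q(X,Y)-Q(Y,Y)]=2\delta^\top W\bar Se_Y+2\langle B(\delta),\bar S\rangle+|\Psi\delta|^2+o(1).$$
Substitute $|\Psi\delta|^2=|\Psi e_X|^2-|\Psi e_Y|^2-2\delta^\top We_Y$ and combine with (6) to obtain (5). □

By (4), the empty mechanism has error $(\operatorname{tr}W+o(1))/n$. The relative error of any mechanism is therefore $\langle W,\bar S\rangle/\operatorname{tr}W+o(1)$.

**Lemma 3.3.** *Let $r$ be a limit point of the relative errors of an asymptotically $(t,\lambda)$-compatible sequence. Along a subsequence, the error covariances converge to matrices $0\preceq S_Y\preceq I$ with the following properties.*

- *$\langle W,S_Y\rangle\le r\operatorname{tr}W$ for $|Y|\le t$, with equality when $|Y|=1$.*
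- *There are numbers $u_Y$ with $\Gamma(X,Y)\ge u_X-u_Y$ whenever $|X|=|Y|\le t$.*

**Proof.** Put $u_X=(n^2C(X,X)-b_X)/2$. Compatibility and (5) give $u_X-u_Y\le\Gamma(X,Y)+o(1)$. Exchanging $X$ and $Y$ shows that these differences are bounded. Subtract a common number from the $u_X$ of each length, and pass to a subsequence on which everything converges. This gives the second property.

Boundedness also gives $n[C(X,X)-C(Y,Y)]\to0$. By (4), $\langle W,S_Y\rangle$ then depends only on $|Y|$. For $|Y|=1$ it equals $\langle W,\bar S\rangle=r\operatorname{tr}W$. For longer tuples it is no larger, since a coalition knows at least as much as its first member, and so the expectation of $L(Y,Y)$ over $Y\sim\mu^s$ is at most $\mathrm{Err}$. □

We record a consequence of the second property. Take $X=(x,\dots,x)$ and $Y=(y,\dots,y)$ of length $s$, and average over independent $x,y\sim\mu$. By (1),
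$$s\lambda(1-r)\operatorname{tr}W\le-\sum_y\mu(y)\langle B_y,S_{(y,\dots,y)}\rangle . \tag{7}$$
For $s=1$, this holds at every feasible point of (3).

### 3.2 Attaining the Bound

Errors have order $1/n$, while incentives have order $1/n^2$. A mechanism must therefore balance the honest costs of different reports very precisely. A fixed point argument does this without a second-order expansion of those costs.

Call a mechanism *symmetric* if it commutes with permutations of the parties. Then $C_T=C$, and tuples matter only as multisets.

**Lemma 3.4.** *Let matrices $S_Y$ and numbers $u_Y$ be given for all multisets of size $1,\dots,t$, where $\langle W,S_Y\rangle=w_{|Y|}>0$ depends only on the size. Suppose that for each $n$ there is a family of symmetric mechanisms, indexed by $\tau=(\tau_Y)$ in a fixed closed cube centered at $0$, such that*

- *$\mathrm{Err}$ and all $C(Y,Y)$ are continuous in $\tau$, and*
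- *$S^{(n)}_Y\to(1+\tau_Y)S_Y$ uniformly in $\tau$.*

*Then there are $\tau^{(n)}\to0$ for which the relative error tends to $w_1/\operatorname{tr}W$ and*
$$n^2[C(X,Y)-C(X,X)]\to2[\Gamma(X,Y)-u_X+u_Y].$$

**Proof.** Form $b_Y$ from the given matrices, and define
$$\Phi_Y(\tau)=n\big(C(Y,Y)+\lambda\,\mathrm{Err}\big)-w_{|Y|}-\frac{2u_Y+b_Y}{n}.$$
By (4), $\Phi_Y(\tau)\to w_{|Y|}\tau_Y$ uniformly. The continuous map $\tau\mapsto(\tau_Y-\Phi_Y(\tau)/w_{|Y|})_Y$ thus tends uniformly to $0$, and it sends the cube into itself for large $n$. Brouwer's theorem gives fixed points $\tau^{(n)}\to0$. At these points $\Phi=0$, so for $|X|=|Y|$,
$$n^2[C(X,X)-C(Y,Y)]=2(u_X-u_Y)+b_X-b_Y .$$
Subtract this identity from (5). The claim about the error follows from (4). □

**Lemma 3.5.** *Condition on at most $t$ inputs, and let $Z\sim\mathcal N(0,\Sigma)$ be independent of the inputs. The covariance of $G-E[G\mid G+Z]$ tends to $(I+\Sigma^{-1})^{-1}$, uniformly on compact sets of positive definite $\Sigma$.*

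**Proof.** It suffices to treat a sequence $\Sigma_n\to\Sigma\succ0$ and the error in estimating $\zeta^\top G$ for a fixed vector $\zeta$. The best affine estimator gives the upper bound, since the covariance of $G$ tends to $I$.

Let $\phi_n$ be the density of the noise, and put $q_k(w)=E[(\zeta^\top G)^k\phi_n(w-G)]$ for $k=0,1,2$. The error equals $\int(q_2-q_1^2/q_0)\,dw$. The integrand is nonnegative. By the central limit theorem, it converges pointwise to the corresponding integrand for a standard Gaussian $G$. Fatou's lemma gives the lower bound. □

**Proof of Theorem 3.1.** Lemma 3.3 with $t=1$ shows that $\rho_1(\lambda)$ is at least the value of (3).

Conversely, take a feasible point $(r,S,u)$ and $0<\eta<1/2$. Put $S^\eta_y=(1-2\eta)S_y+\eta I$. These matrices satisfy the equalities of (3) with $r^\eta=(1-2\eta)r+\eta>0$, and they satisfy its inequalities up to $O(\eta)$. For $|\tau_y|\le\eta$, set
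$$\Sigma_y=\Big(\big((1+\tau_y)S_y^\eta\big)^{-1}-I\Big)^{-1}\succeq\frac\eta2I .$$
The TTP computes $G$ from the reports and draws one vector $Z_0\sim\mathcal N(0,\frac\eta2I)$. To a party $i$ that reported $y$, it sends
$$M_i=G+Z_0+Z_i,\qquad Z_i\sim\mathcal N\big(0,\Sigma_y-\tfrac\eta2I\big),$$
with all noise vectors drawn independently.

This mechanism is symmetric. Its honest costs are continuous in $\tau$ by dominated convergence, because $f$ is bounded and the Gaussian densities vary continuously. By Lemma 3.5, its error covariances converge uniformly to $(1+\tau_y)S^\eta_y$. For all large $n$, Lemma 3.4 therefore supplies a mechanism with slack $O(\eta)n^{-2}$ and relative error $r+O(\eta)$. Start from an optimal point and let $\eta=\eta_n\to0$ sufficiently slowly. The resulting sequence attains the value of (3).

If (3) is strictly feasible, convexity gives strictly feasible points converging to an optimal one. Each remains strictly feasible for small $\eta$. Lemma 3.4 then gives $C(x,y)>C(x,x)$ for all $x\ne y$ and all large $n$. Moving through these points sufficiently slowly yields exact compatibility.

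In both constructions we may move slowly enough that $\eta_n\ge1/\log n$. Changing one report moves $G$ by $O(n^{-1/2})$. For $\varepsilon<1$, a vector of Euclidean sensitivity $\Delta$, perturbed by Gaussian noise of standard deviation greater than $\Delta\sqrt{2\ln(1.25/\delta')}/\varepsilon$, is $(\varepsilon,\delta')$-differentially private [9, Theorem A.1]. Hence $G+Z_0$ is $(O(n^{-1/2}\log n),n^{-2})$-differentially private. The messages to parties other than $i$ are computed from this vector, their own reports and fresh noise, so they inherit the guarantee. □

### 3.3 Three Regimes

Call a pair $x,y\in D$ *relevant* if $\Psi e_x\ne\Psi e_y$. Such pairs exist because $\Psi\neq0$.

**Theorem 3.6.** *Every smooth task falls under exactly one of the following cases. The positive constants depend only on $F$ and $\mu$.*

1. *Every relevant pair has $N_x\ne N_y$. Then, for all $\lambda>0$,*
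$$\frac{c\lambda^2}{1+c\lambda^2}\le\rho_1(\lambda)\le\frac{K\lambda^2}{1+K\lambda^2}.$$
2. *Some relevant pair has $N_x=N_y$, but every relevant pair has $\tilde B_x\ne\tilde B_y$. Then $\rho_1(\lambda)=\Theta(\lambda)$ as $\lambda\to0$.*
3. *Some relevant pair has $\tilde B_x=\tilde B_y$. Then $\rho_1(\lambda)\ge c$ for all $\lambda>0$.*

*Program (3) is strictly feasible for all $\lambda$ if the $N_x$ are distinct, and for small $\lambda$ if the $\tilde B_x$ are distinct.*

**Proof.** The cases are exclusive and exhaustive because $N_x=P\tilde B_xP^\perp$.

*Lower bounds.* Take a feasible point of (3). Since $S_x^2\preceq S_x$,
$$\|\Psi(S_x-rI)\|^2\le r(1-r)\operatorname{tr}W. \tag{8}$$
The $B_y$ have mean zero, so $S_y$ may be replaced by $S_y-rI$ in (7). Put $h=\sum_y\mu(y)\|H_y\|$. The Cauchy–Schwarz inequality gives
$$\lambda(1-r)\operatorname{tr}W\le h\sqrt{r(1-r)\operatorname{tr}W}.$$
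This is the lower bound in Case 1.

Next, take a relevant pair and put $\delta=e_x-e_y$. Adding the constraints for $(x,y)$ and $(y,x)$, and using $\langle W,S_x-S_y\rangle=0$, we get
$$\lambda\,\delta^\top W(I-\bar S)\delta\le\langle\tilde B(\delta),S_y-S_x\rangle .$$
As $W$ is positive definite on the range of $P$, every input $x$ has $\|PS_xP\|=O(r)$ and $\|PS_x\|=O(\sqrt r)$. By (2),
$$\lambda\big(|\Psi\delta|^2-O(\sqrt r)\big)\le O\big(\|N(\delta)\|\sqrt r+\|\tilde B(\delta)\|\,r\big).$$
If $N(\delta)=0$, this forces $r\ge c\min\{1,\lambda\}$. If $\tilde B(\delta)=0$, it forces $r\ge c$.

*Upper bounds.* Write $\equiv$ for equality up to a term of the form $u_x-u_y$. For any vectors or matrices $\alpha_x$,
$$-2\langle\alpha_x-\alpha_y,\alpha_y\rangle\equiv\|\alpha_x-\alpha_y\|^2. \tag{9}$$
Fix $\kappa>0$ with $\kappa\|\tilde B_x\|\le1/4$ for all $x$. Then $\kappa\|N_x\|\le1/4$ as well.

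In Case 1, take $0<r<1$ and
$$S_x=rP+\tfrac12P^\perp-\kappa\sqrt{r(1-r)}\,(N_x+N_x^\top).$$
The off-diagonal block has norm at most $\sqrt{r(1-r)}/4$, so $0\preceq S_x\preceq I$. The equalities in (3) hold, and $W(I-\bar S)=(1-r)W$. By (9),
$$\Gamma(x,y)\equiv\kappa\sqrt{r(1-r)}\,\|N_x-N_y\|^2-\tfrac\lambda2(1-r)|\Psi(e_x-e_y)|^2 .$$
The right side is nonnegative when $r/(1-r)=K\lambda^2$ and $K$ is large enough.

In Case 2, take $0<r\le1/2$ and $S_x=r(I-\kappa\tilde B_x)$. The first line of constraints in (3) holds, and
$$\Gamma(x,y)\equiv\tfrac{\kappa r}2\|\tilde B_x-\tilde B_y\|^2-\tfrac\lambda2(1-r)|\Psi(e_x-e_y)|^2 .$$
The right side is nonnegative when $r=K\lambda$ and $K$ is large enough.

Under the respective distinctness assumptions, a large $K$ makes these expressions positive for all $x\neq y$. □

### 3.4 Public Outputs

Call a mechanism *public* if all parties receive the same message $M$, whose distribution depends only on the histogram of the reports. Announcing $f$, as in [13], is an example. So is announcing a noisy or rounded version of $f$.

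**Theorem 3.7.** *For every smooth task and every $\lambda>0$, an asymptotically $(1,\lambda)$-compatible sequence of public mechanisms has relative error tending to $1$.*

**Proof.** In a public mechanism, $\Pr(v_i=y\mid G,M)=\mu(y)(1+n^{-1/2}G^\top e_y)$. Thus, for a fixed vector $\zeta$,
$$\zeta^\top S^{(n)}_y\zeta=\min_gE\big[(\zeta^\top G-g(M))^2(1+n^{-1/2}G^\top e_y)\big].$$
Restricting to $|g|\le n^{1/8}$ changes this minimum by $o(1)$. Indeed, clipping $g$ can increase the squared error only when $|\zeta^\top G|>n^{1/8}$, and the clipped squared error is then at most $4(\zeta^\top G)^2$. For the restricted $g$, dropping the second factor changes the expectation by $O(n^{-1/4})$.

The remaining minimum does not depend on $y$. Hence the limits $S_y$ in Lemma 3.3 all coincide. The right side of (7) vanishes for $s=1$, and $r=1$. □

### 3.5 Collusion

Colluding parties could pool the signals of Theorem 3.1, so a different mechanism is needed. For curved tasks, a coalition of size $t$ has the same effect, up to constants, as multiplying $\lambda$ by $t$.

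**Theorem 3.8.** *For every smooth task there is a constant $K$ such that, for all $t\geq1$ and $\lambda>0$,*
$$t\lambda\,(1-\rho_t(\lambda))\le K\sqrt{\rho_t(\lambda)} .$$
*If the task is curved, then $\rho_t(\lambda)=\Theta(\min\{1,(t\lambda)^2\})$, with constants depending only on $F$ and $\mu$.*

**Proof.** In Lemma 3.3 we have $\|\Psi S_Y\|^2\le\langle W,S_Y\rangle\le r\operatorname{tr}W$. So (7) with $s=t$ gives $t\lambda(1-r)\operatorname{tr}W\le h\sqrt{r\operatorname{tr}W}$, with $h$ as above. This proves the first claim. Considering $r\le1/2$ and $r>1/2$ separately gives the lower bound in the second.

Now let the task be curved. By linearity, there is $K_0>0$ with $|\Psi z|^2\le K_0\|N(z)\|^2$ for all $z$. Take $\kappa$ as in the proof of Theorem 3.6, and put $\varepsilon=4K_0t\lambda/\kappa$. If $\varepsilon>1/2$, the empty mechanism suffices. Otherwise, set
$$A=2\varepsilon^2P+\tfrac34P^\perp,\qquad A_y=\varepsilon^2P+\tfrac12P^\perp-\kappa\varepsilon(N_y+N_y^\top).$$
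The off-diagonal block has norm at most $\varepsilon/4$, so $0\prec A_y\prec A\prec I$.

We use perfect threshold secret sharing [19], in which any set of shares below the threshold is independent of the secret. Given positive parameters $\theta_Y$ indexed by multisets, the TTP takes three steps with independent randomness.

1. It sends everyone the same signal $G+\mathcal N(0,(A^{-1}-I)^{-1})$.
2. It selects each party independently with probability $p=1/(2t)$. A selected party that reported $y$ receives a fresh signal $G+\mathcal N(0,(A_y^{-1}-A^{-1})^{-1})$. It also receives its share in a 2-out-of-$n$ sharing of the histogram.
3. For each nonempty set of at most $t$ parties, it shares a separate secret that can be opened only by all of them together. If their reports form the multiset $Y$, the secret is a blank with probability $\exp(-\theta_Y)$ and the histogram otherwise.

Consider a coalition of size $s\le t$ with reports $Y$. It learns nothing in Step 3 with probability
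$$k_Y=\exp\Big(-\sum_{\emptyset\ne J\subseteq\{1,\dots,s\}}\theta_{Y_J}\Big).$$
When every $\theta_Y$ equals $2^{-t}\ln2$, this is a number $k_s\ge1/2$ depending only on $s$. The linear map $\theta\mapsto(-\ln k_Y)_Y$ is triangular with unit diagonal when multisets are ordered by size. Hence, for all $\tau$ in a small cube, we can choose positive $\theta_Y$ continuously so that $k_Y=(1+\tau_Y)k_s$.

The coalition knows which members were selected and which of its secrets were blank. Given $Y$, these events are independent of the outsiders' inputs. If it opens the histogram in Step 2 or Step 3, its error is zero. Otherwise at most one member was selected. Precisions of independent Gaussian signals add, so Lemma 3.5 gives limiting error covariance $A$ if no member was selected, and $A_{y_l}$ if member $l$ was. Therefore $S_Y^{(n)}\to(1+\tau_Y)S_Y$ uniformly, where
$$S_Y=k_s\Big[(1-p)^sA+p(1-p)^{s-1}\sum_lA_{y_l}\Big]=\alpha_sP+\alpha_s'P^\perp-\beta_s\kappa\varepsilon(N_Y+N_Y^\top).$$
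The coefficients depend only on $s$. They satisfy $\alpha_s>0$, $\alpha_1\le2\varepsilon^2$ and $\beta_s=k_sp(1-p)^{s-1}\ge1/(8t)$.

Thus $\langle W,S_Y\rangle=\alpha_s\operatorname{tr}W$ and $W(I-\bar S)=(1-\alpha_1)W$. With $\delta=e_X-e_Y$, identity (9) gives
$$\Gamma(X,Y)\equiv\beta_s\kappa\varepsilon\|N(\delta)\|^2-\tfrac\lambda2(1-\alpha_1)|\Psi\delta|^2 .$$
The right side is nonnegative by the choice of $\varepsilon$. The mechanism is symmetric if the shares are assigned in random order. Its costs are continuous in $\tau$, which changes only the probabilities in Step 3. Lemma 3.4 now yields an asymptotically $(t,\lambda)$-compatible sequence with limiting relative error $\alpha_1\le2\varepsilon^2=O((t\lambda)^2)$. □

In particular, for a smooth task and fixed $\lambda>0$, mechanisms that resist all coalitions of up to $n-1$ parties have relative error tending to $1$.

## 4 Analyzing Data Analysis Tasks under Competition

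### 4.1 Sums and Nearly Additive Functions

For a linear task $B=0$, and (7) gives $\rho_1(\lambda)=1$. For exactly compatible mechanisms, this obstruction requires neither many parties nor identical distributions.

Write $f=\sum_{A\subseteq\{1,\dots,n\}}f_A$ for the orthogonal decomposition of [11]. Here $f_A$ depends only on the inputs in $A$ and has mean zero in each of them. Let
$$J=\sum_{|A|\ge2}|A|\,E|f_A|^2 .$$

**Theorem 4.1.** *Let $n\ge2$, let the inputs be independent on finite domains, and let $f$ be any function with values in $\mathbb R^d$. An exactly $(1,\lambda)$-compatible mechanism improves on the error of the empty mechanism by at most $(1+1/\lambda)^2nJ$. In particular, it gives no improvement when $f(v)=\sum_if_i(v_i)$.*

**Proof.** Put $\ell_j=a_j-E[f\mid v_j]$. The improvement is $V=n^{-1}\sum_jE|\ell_j|^2$. Let $g_i=\sum_{A\ni i}f_A$ and $h_i=g_i-f_{\{i\}}$, so that $\sum_iE|h_i|^2=J$.

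Let party $i$ report an independent copy of its input. Write $v$ for the reported profile and $v'$ for the true one. The error of rival $j$ increases by
$$2E[a_j^\top(f(v)-f(v'))]=2E[\ell_j^\top g_i].$$
Party $i$ uses the estimate $a_i-f_{\{i\}}(v_i)+f_{\{i\}}(v_i')$, where $a_i$ is the honest estimate for its report. The same calculation, applied to $f-f_{\{i\}}$, shows that its error increases by $2E[\ell_i^\top h_i]$. Compatibility gives
$$\lambda\sum_{j\ne i}E[\ell_j^\top g_i]\le(n-1)E[\ell_i^\top h_i]. \tag{10}$$

Now $\sum_{i\ne j}g_i=\sum_A|A\setminus\{j\}|f_A$. This differs from $f-E[f\mid v_j]$ by a function of squared $L^2$ norm at most $nJ$. Moreover, $E[\ell_j^\top(f-E[f\mid v_j])]=E|\ell_j|^2$. Summing (10) over $i$ and applying the Cauchy–Schwarz inequality gives
$$\lambda\big(V-\sqrt{VnJ}\big)\le\sqrt{VnJ},$$
which is the claim. □

### 4.2 Horizontally Partitioned Data of Private Size

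Private database sizes make the mean DNCC [13]. In our model, they create curvature for every smooth statistic of the record proportions.

Let database $x$ have the vector $\nu_x$ of record counts. We say that *sizes are private* if $0$ lies in the affine hull of the $\nu_x$. This holds, for example, if $D$ contains two databases with the same proportions and different sizes. It fails if all databases have the same positive size.

**Theorem 4.2.** *Suppose sizes are private. Let a smooth task have the form $F(z)=\Phi(\sum_xp_z(x)\nu_x)$, where $\Phi(c\nu)=\Phi(\nu)$ for all $c>0$. Then the task is curved, and $\rho_t(\lambda)=\Theta(\min\{1,(t\lambda)^2\})$.*

**Proof.** The image of $\mathbb R^m$ under the affine map $z\mapsto\sum_xp_z(x)\nu_x$ is the affine hull of the $\nu_x$. The map therefore vanishes at some point $-w$, and it is linear in $z+w$. Scale invariance gives $DF(z)(z+w)=0$ near $z=0$.

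Evaluating at $0$ gives $\Psi w=0$, and differentiating gives $H(z)w=-\Psi z$. Hence $N(z)w=-\frac12Wz$. So $N(z)=0$ implies $\Psi z=0$, and Theorem 3.8 applies. □

The theorem covers pooled means, covariances, naive Bayes probabilities and regression coefficients, whenever they satisfy Definition 2.2.

### 4.3 Estimating Equations and Maximum Likelihood

Consider a real-valued smooth task that satisfies $\sum_xp_z(x)\varphi(x,F(z))=0$ near $z=0$, where $\varphi(x,\theta)$ is twice continuously differentiable in $\theta$. Evaluate $\varphi$ and its $\theta$-derivative $\varphi'$ at $\theta_0=F(0)$, and assume $E\varphi'\ne0$. Define
$$\gamma^2=\frac{\min_{a,b}E(\varphi'-a-b\varphi)^2}{(E\varphi')^2},\qquad K=\frac{\max_x\varphi(x,\theta_0)^2}{E\varphi^2}.$$
If $\varphi$ is the score of a one-parameter model that equals $\mu$ at $\theta_0$, then $\gamma$ is Efron's statistical curvature [10]. It vanishes for exponential families.

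**Theorem 4.3.** *For such a task and every $\lambda>0$,*
$$\frac{\lambda^2}{\lambda^2+\gamma^2}\le\rho_1(\lambda)\le\frac{K\lambda^2}{K\lambda^2+\gamma^2}.$$

**Proof.** Let $g(\theta)=\sum_x\mu(x)\varphi(x,\theta)e_x$. Implicit differentiation gives
$$\nabla F(z)=-\frac{g(F(z))}{\sum_xp_z(x)\varphi'(x,F(z))}.$$
Differentiate again and discard multiples of $g(\theta_0)$. This yields $H(z)P^\perp=(\Psi z)w^\top$, where $w=-P^\perp g'(\theta_0)/E\varphi'$ has length $\gamma$.

Rescaling $F$ preserves this identity and the value of (3). We may therefore take $\Psi=\psi^\top$ with $|\psi|=1$. Then $(\psi^\top e_x)^2$ has mean $1$ and maximum $K$.

At a feasible point of (3), the vector $(S_x-rI)\psi$ is orthogonal to $\psi$. By (8), its length is at most $\sqrt{r(1-r)}$. Hence (7) gives
$$\lambda(1-r)\le-\sum_x\mu(x)H_x(S_x-rI)\psi\le\gamma\sqrt{r(1-r)}.$$
This proves the lower bound and settles the case $\gamma=0$.

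For $\gamma>0$, let $r=K\lambda^2/(K\lambda^2+\gamma^2)$ and
$$S_x=rP+(1-r)P^\perp-\frac{\lambda(1-r)}{\gamma^2}(\psi^\top e_x)(\psi w^\top+w\psi^\top).$$
On the span of $\psi$ and $w$, this matrix has trace $1$ and nonnegative determinant. On the orthogonal complement it is $(1-r)I$. So $0\preceq S_x\preceq I$, and $\psi^\top S_x\psi=r$. The terms containing $\lambda$ cancel in $\Gamma$, leaving $\Gamma(x,y)=r(H_x-H_y)\psi$. The point is feasible with $u_x=rH_x\psi$. □

## 5 Approximating a Non-DNCC Function in an Incentive Compatible Way

With one record per party, the pair consisting of the mean and variance is not DNCC: a liar can correct both exactly [13]. It can nevertheless be approximated truthfully. We normalize the variance by $1/n$.

**Theorem 5.1.** *Let $D\subset\mathbb R$ have at least three elements. The price $\rho_1(\lambda)$ is $1$ for the mean. As $\lambda\to0$, it is $\Theta(\lambda^2)$ for the variance and $\Theta(\lambda)$ for the pair. For small $\lambda$, exactly compatible mechanisms attain all three prices in the limit.*

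**Proof.** The mean is linear, so (7) gives price $1$, which the empty mechanism attains.

Let $\xi_x=x-Ev_1$ and $\sigma^2=\operatorname{Var}v_1$. Put $a=\sum_x\mu(x)\xi_xe_x$ and $q=\sum_x\mu(x)\xi_x^2e_x$. Then $a^\top e_x=\xi_x$ and $q^\top e_x=\xi_x^2-\sigma^2$. Since $|D|\ge3$, the vectors $a$ and $q$ are linearly independent.

The mean is $Ev_1+a^\top z$, and the variance is $\sigma^2+q^\top z-(a^\top z)^2$. For both the variance and the pair,
$$B_x=-\xi_x(qa^\top+aq^\top).$$

For the variance, $P$ projects onto $q$. The matrices $N_x=-\xi_x\,qa^\top P^\perp$ are distinct, so Case 1 of Theorem 3.6 applies.

For the pair, $P$ projects onto the span of $a$ and $q$, so every $N_x$ is zero. The indefinite matrix $qa^\top+aq^\top$ is not a multiple of $W=aa^\top+qq^\top$. Hence the $\tilde B_x$ are distinct, and Case 2 applies.

In both cases, Theorem 3.6 gives strict feasibility for small $\lambda$, and Theorem 3.1 gives exact compatibility. □

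Thus many competitors who care only about the mean learn nothing about it. If they also care about the variance and compete mildly, they can learn both with small relative error.

## 6 Conclusion and Future Work

For smooth statistics of many independent, identically distributed inputs, the accuracy that competitors can achieve is determined by two derivatives of the statistic. Sharing is possible when a party's data affect which information it needs, and exploiting this requires more than a common published result. Table 2 summarizes the tasks analyzed here.

**TABLE 2. Limiting relative error of the best asymptotically compatible mechanisms**

| Task | Restriction | Price |
|---|---|---|
| Any smooth task | $t=1$ | Value of (3) |
| Any smooth task | Public output | $1$ |
| Mean, one record per party | Any $t$ | $1$ |
| Variance, at least three values | $t=1$, small $\lambda$ | $\Theta(\lambda^2)$ |
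| Mean and variance, at least three values | $t=1$, small $\lambda$ | $\Theta(\lambda)$ |
| Smooth statistic of proportions, private sizes | Any fixed $t$ | $\Theta(\min\{1,(t\lambda)^2\})$ |
| Scalar estimating equation | $t=1$ | Between $\frac{\lambda^2}{\lambda^2+\gamma^2}$ and $\frac{K\lambda^2}{K\lambda^2+\gamma^2}$ |

Several questions remain. Our mechanisms use a TTP and are calibrated to $\mu$ and $\lambda$ by an existence argument, so efficient and robust calibration is open. Without strict feasibility, and in the construction for coalitions, we prove only asymptotic compatibility. For $t\ge2$, we determine the price of curved tasks only up to constants. Finally, the lower bounds rely on independence, and discrete outputs such as frequent itemsets fall outside the class of smooth tasks.
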